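# The minimal thermodynamic cost of learning a rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that infers a rule from examples spends two resources, data and free energy. We determine the exact trade-off between them for a noiseless perceptron teacher with $N$ Gaussian weights and uniform binary inputs, when each of $\alpha N$ samples is shown once and $N\to\infty$. The learner may be any classical system in contact with a heat bath, with no limit on its memory, its architecture or its time per sample. We prove that the least entropy production per weight needed for a generalisation error $\epsilon$ is given by a scalar variational formula. We also construct a single-neuron algorithm that attains this cost under quasi-static driving. The cost tends to $-\ln\sin\pi\epsilon$ for large $\alpha$, and it diverges as $\frac12\ln[1/(\alpha-\alpha_c)]$ at the online learning curve $\alpha_c(\epsilon)$ of Kinouchi and Caticha. For $\alpha<\alpha_c$, every learner that reaches the error $\epsilon$ produces entropy at least of order $N^2$. At small $\epsilon$, $\alpha_c$ is about twice the information-theoretic threshold, so there is a phase in which the rule can be learnt, but not at a finite cost per weight.

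## I. Introduction

An organism usually meets each of its experiences once. It has to extract what is useful while the stimulus lasts, and in doing so it also records details that say nothing about the future. Such records cost free energy [1,2]. A learner that responds gently to each example records little and dissipates little, but it needs many examples. What is the best possible compromise?

Goldt and Seifert brought stochastic thermodynamics [3,4] to bear on learning in neural networks [5,6]. In Ref. [6], they considered a perceptron with Langevin dynamics that learns from a teacher. They bounded the mutual information between the true and the predicted label by the entropy production of one weight. This bound never exceeds $\ln2$ and does not involve the number of samples. They left two questions open: which algorithm is thermodynamically optimal, and where do thermodynamic limits lie among the phase transitions of inference?

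Other work has produced speed limits for given training dynamics [7–9], minimally dissipative schedules for energy-based models [10], and Landauer costs of particular algorithms and accounting schemes [11,12]. In statistical mechanics, Kinouchi and Caticha found the fastest online algorithm among those that move one weight vector along the current input [13]. In computer science, lower bounds on the number of samples are known for learners with limited memory [14–17]. These bounds count stored bits and determine orders of magnitude. To our knowledge, none of these works gives the minimal dissipation, over all learners, at a prescribed error and sample size.

In this paper, we compute that minimum for the teacher and inputs of Ref. [6], in the thermodynamic limit and for a single pass through the data. This answers both questions for one-pass learning. The optimal algorithm solves a one-dimensional transport problem. The Kinouchi–Caticha curve, derived for one family of algorithms, turns out to be a phase boundary for all learners.

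Sections II and III define the learner and its dissipation. We state the exact cost in Sec. IV, describe the optimal algorithm in Sec. V and obtain the phase diagram in Sec. VI. Section VII discusses what remains open. The proofs are in the appendices.

## II. Teacher, samples and learner

The teacher $T\in\mathbb R^N$ has independent standard normal components. The inputs $\xi_t$ are independent and uniform on $\{\pm1\}^N$. The samples are

$$X_t=(\xi_t,\sigma_t),\qquad \sigma_t=\operatorname{sgn}(T\cdot\xi_t),\qquad t=1,\dots,P.\tag{1}$$

The learner has a state $M_t$ in an arbitrary standard Borel space. This state comprises everything that persists between samples, including any stored data. The initial state $M_0$ is independent of the teacher and the inputs, and $M_t$ is drawn from an arbitrary kernel $K_t(\cdot\,|M_{t-1},X_t)$. Multilayer networks, noisy weights and digital computers are all included.

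After training, the learner predicts with any function $\hat\sigma(M_P,\xi)$. Its generalisation error is the random variable

$$\operatorname{Prob}_\xi\big[\hat\sigma(M_P,\xi)\ne\operatorname{sgn}(T\cdot\xi)\big].\tag{2}$$

An **$(\alpha,\epsilon)$-sequence** is a sequence of learners with $N\to\infty$ and $P\le(\alpha+o(1))N$ whose error is at most $\epsilon+o(1)$ with probability tending to one. Throughout, $\alpha>0$ and $0<\epsilon<1/2$ are fixed.

## III. Dynamics and dissipation

We set $k_B$ and the temperature to one. We write $S$ for entropy, $I(\cdot:\cdot)$ for mutual information and $D(\cdot\|\cdot)$ for relative entropy.

As in Ref. [6], the current sample acts as an external control parameter. Our only physical assumption is the second law at a fixed sample. The mean heat $Q_t$ released while $X_t$ is shown obeys

$$Q_t\ge S(M_{t-1}|X_t)-S(M_t|X_t).\tag{3}$$

Summing over $t$ bounds the total entropy production,

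$$\Delta S^{\rm tot}\equiv S(M_P)-S(M_0)+\sum_tQ_t\ \ge\ \Sigma\equiv\sum_t\big[I(M_t:X_t)-I(M_{t-1}:X_t)\big].\tag{4}$$

The quantity $\Sigma$ is the non-predictive information of Still *et al.* [1]. For a learner with finitely many states, quasi-static driving approaches equality in (4), as we recall in Appendix B.

Data processing gives $I(M_t:T|X_t)\le I(M_{t-1}:T|X_t)$. Moreover, $X_t$ is independent of $M_{t-1}$ given $T$. The chain rule therefore yields

$$\Sigma\ge I(T:M_P)+\sum_tc_t,\qquad c_t\equiv I(M_t:X_t|T).\tag{5}$$

The first term pays for knowledge of the rule. The term $c_t$ pays for the imprint left by the particular sample.

Our aim is to compute the minimal cost per weight,

$$s(\alpha,\epsilon)\equiv\inf_{(\alpha,\epsilon)\text{-sequences}}\ \liminf_{N\to\infty}\frac{\Delta S^{\rm tot}}N,\tag{6}$$

with $\inf\emptyset=\infty$.

## IV. The minimal cost of generalising

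The answer is expressed through a simple family of learners. Take one weight vector $w$ with $|w|^2\simeq N$, and update it by

$$w_t=e^{-k_t/N}\Big[w_{t-1}+\big(f(u_t)-u_t\big)\frac{\sigma_t\xi_t}{\sqrt N}\Big],\qquad u_t=\frac{\sigma_t\,w_{t-1}\cdot\xi_t}{\sqrt N}.\tag{7}$$

The update changes the stability of the sample from $u$ to $f(u)$, and the weight decay $k_t$ keeps the norm fixed. An **update map** is a $C^1$ function $f$ whose derivative lies between two positive constants.

Let $\rho$ be the overlap of $w$ with the teacher, so that the error is $\arccos(\rho)/\pi$. We use $\rho$ interchangeably with

$$\lambda=\frac{\rho^2}{1-\rho^2},\qquad \iota=-\tfrac12\ln(1-\rho^2)=\tfrac12\ln(1+\lambda).$$

The error $\epsilon$ corresponds to $\rho_\epsilon=\cos\pi\epsilon$, $\lambda_\epsilon=\cot^2\pi\epsilon$ and $\iota_\epsilon=-\ln\sin\pi\epsilon$.

For large $N$, the stabilities of a fresh sample under the teacher and the student are distributed as

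$$\tau=|G|,\qquad u=\rho\tau+\sqrt{1-\rho^2}\,G'.\tag{8}$$

Here $G$ and $G'$ are independent standard normal variables, with density $\varphi$ and distribution function $\Phi$. Define

$$g(f)=\frac{\mathbb E\big[(\tau-\rho u)^2-(\tau-\rho f(u))^2\big]}{2(1-\rho^2)},\qquad d(f)=\mathbb E\Big[\frac{f(u)^2-u^2}2-\ln f'(u)\Big].\tag{9}$$

For the learner (7), $g$ is the rate at which $\iota$ grows with $\alpha$, and $d$ accounts for the dissipation per sample.

Now assign a price $\mu>0$ to each sample. The lowest total price of one unit of information, and its integral along the learning curve, are

$$\kappa_\mu(\rho)=\inf_{f:\,g(f)>0}\frac{d(f)+\mu}{g(f)},\qquad \Omega(\mu)=\int_0^{\iota_\epsilon}\kappa_\mu\,d\iota.\tag{10}$$

The supremum of $g$ defines the Kinouchi–Caticha curve [13],

$$g_{\max}=\mathbb E\,\frac{\varphi(\sqrt\lambda G)^2}{\Phi(\sqrt\lambda G)},\qquad \alpha_c(\epsilon)=\int_0^{\iota_\epsilon}\frac{d\iota}{g_{\max}}.\tag{11}$$

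Our first main result is that no learner improves on the family (7).

**Theorem 1.** *For the one-pass learners of Secs. II and III,*

$$\boxed{\,s(\alpha,\epsilon)=\sup_{\mu>0}\big[\Omega(\mu)-\mu\alpha\big].\,}\tag{12}$$

*The cost is finite if and only if $\alpha>\alpha_c(\epsilon)$. In that case it is attained in the limit by finely discretised, quasi-statically driven learners of the form (7), with time-dependent $f$. At fixed $\epsilon$,*

$$\lim_{\alpha\to\infty}s=-\ln\sin\pi\epsilon,\qquad s=\frac12\ln\frac1{\alpha-\alpha_c}+O(1)\quad\text{as }\alpha\downarrow\alpha_c.\tag{13}$$

For exchangeable weights that are initially independent, $\Delta S^{\rm tot}/N$ is at most the single-weight entropy production used in Ref. [6]. In one-pass learning with limiting error $\epsilon$, the efficiency defined there is thus at most $[\ln2-S(\epsilon)]/s(\alpha,\epsilon)$, where $S(\epsilon)$ is the binary entropy. With $\Delta S^{\rm tot}/N$ as the denominator, this ratio is the exact optimum over all learners.

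The difficulty lies in the lower bound. A general learner may hold information that has not yet reduced its error, so its state cannot be summarised by an overlap. We therefore follow the information that the learner shares with the teacher when it is supplemented by a fictitious Gaussian measurement of $T$. Removing the direct effect of that measurement from the posterior leaves the scalar problem (8), whatever the architecture. We then withdraw the measurement gradually during training, which turns this one-step reduction into a bound on the whole learning curve.

## V. The optimal learning algorithm

For $\alpha>\alpha_c$, choose $\mu$ such that $\Omega'(\mu)=\alpha$. At overlap $\rho$, set $\kappa=\kappa_\mu(\rho)$ and $\bar\tau(u)=\mathbb E[\tau|u]$. Appendix A shows that the minimiser in (10) is unique and satisfies

$$(1-\rho^2)\Big(\frac1{f'}\Big)'+\big[1+(\kappa-1)\rho^2\big]f=\frac u{f'}+\Big(\kappa-\frac1{f'}\Big)\rho\,\bar\tau(u),\qquad \frac1\kappa\le f'\le1.\tag{14}$$

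The step $f(u)-u$ is thus non-increasing in the stability. Its slope lies between that of Hebbian learning, which is $0$, and that of unit-rate AdaTron learning on a misclassified sample, which is $-1$.

The optimum has a geometric meaning. The Kinouchi–Caticha algorithm uses the map $f_0=\bar\tau/\rho$, and $g=g_{\max}-\frac\lambda2\mathbb E(f-f_0)^2$. The dissipation $d$ is the increase in the relative entropy of the stability with respect to a standard normal. The optimal law of $f(u)$ therefore minimises

$$D\big(\cdot\,\|\,\mathcal N(0,1)\big)+\frac{\kappa\lambda}2\,W_2^2\big(\cdot\,,\ \text{law of }f_0(u)\big),$$

where $W_2$ is the Wasserstein distance. This is one Jordan–Kinderlehrer–Otto step [18]. The learner takes the fastest update and relaxes its outcome part of the way towards equilibrium.

Hebbian learning provides an explicit comparison. Start from standard normal weights and use a constant step $\nu$ without decay. Then $T\cdot w/N\to\mathcal R=\nu\alpha\sqrt{2/\pi}$ and $|w|^2/N\to\mathcal Q=1+\nu^2\alpha+\mathcal R^2$. Translations preserve volume, so $\Sigma/N\le\frac12\ln\mathcal Q+o(1)$. Eliminating $\nu$ gives

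$$s(\alpha,\epsilon)\le-\ln\sin\pi\epsilon+\frac12\ln\frac\alpha{\alpha-\alpha_H}\qquad\text{for }\alpha>\alpha_H=\frac\pi2\cot^2\pi\epsilon.\tag{15}$$

This has the same shape as (13). However, $\alpha_H$ grows as $\epsilon^{-2}$ for small errors, whereas $\alpha_c$ grows as $\epsilon^{-1}$.

## VI. Learning from few samples and a second bound

For $\alpha\le\alpha_c$, Theorem 1 says that the dissipation grows faster than $N$. Our second main result determines its order below the threshold.

**Theorem 2.** *For the one-pass learners of Secs. II and III and every $\alpha<\alpha_c(\epsilon)$, there is a constant $b(\alpha,\epsilon)>0$ such that every $(\alpha,\epsilon)$-sequence satisfies $\liminf\Delta S^{\rm tot}/N^2\ge b$.*

Let $\alpha_B(\epsilon)$ be the infimum of the $\alpha$ for which an $(\alpha,\epsilon)$-sequence exists at all. Above $\alpha_B$, a learner can succeed by storing every sample, which costs $\Sigma\le P(N+1)\ln2$. There are thus three regimes.

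| Samples per weight | Minimal entropy production |
|---|---|
| $\alpha<\alpha_B$ | the error $\epsilon$ cannot be reached |
| $\alpha_B<\alpha<\alpha_c$ | of order $N^2$ |
| $\alpha>\alpha_c$ | $s(\alpha,\epsilon)N+o(N)$ |

The threshold $\alpha_B$ is set by Bayes-optimal batch learning [19,20]. For small errors, the known asymptotics are $\alpha_B\simeq0.44/\epsilon$ and $\alpha_c\simeq0.88/\epsilon$ [13,19]. The familiar factor of two between online and batch learning thus has a thermodynamic meaning. Recovering any fixed part of it in a single pass raises the dissipation by a factor of order $N$, however large the memory.

## VII. Concluding perspectives

We have found the exact trade-off between data, accuracy and dissipation for one-pass learning of a random linearly separable rule in the thermodynamic limit. Wherever the cost per weight is finite, a single neuron is optimal. Hidden layers and auxiliary memories cannot lower it.

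The lower bounds hold at any speed of operation. Attaining (12) requires slow driving and more flexible control than the fixed harmonic potential of Ref. [6], and a limit on the time per sample would add a cost that depends on the hardware. Our results do not cover learners that can revisit samples kept for them by the environment.

We have not determined the best constant $b$, nor the order of the dissipation exactly at $\alpha_c$. Teachers with binary weights or hidden layers are also open. For these, one would like to compare the thermodynamic threshold with the threshold for efficient computation.

## Appendices

Appendix A solves the scalar problem, and Appendix B proves the upper bound in Theorem 1. Appendices C to E prove the lower bounds in both theorems. We abbreviate "with probability tending to one" by w.h.p.

## Appendix A: The scalar problem

Fix $\rho\in(0,1)$ and write $\tilde v=1-\rho^2$. The stability $u$ has density $e^{\ell(u)}=2\varphi(u)\Phi(\sqrt\lambda u)$, and

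$$\ell'=(\rho\bar\tau-u)/\tilde v,\qquad \ell''\le-1,\qquad \bar\tau'=\rho\operatorname{Var}(\tau|u)/\tilde v>0.$$

A **randomised update** is any variable $u'$ that is independent of $\tau$ given $u$. Define its gain $g$ by (9), with $u'$ in place of $f(u)$. Define its cost by

$$c=D\big(\text{law of }(\tau,u')\,\big\|\,\text{law of }(\tau,u)\big).$$

For an update map, a change of variables gives $c=d-g$. Conditioning on $u$ gives

$$g=g_{\max}-\frac{\mathbb E(\bar\tau-\rho u')^2}{2\tilde v},\qquad g_{\max}=\frac{\mathbb E(\bar\tau-\rho u)^2}{2\tilde v}\le\frac12.\tag{A1}$$

This agrees with (11), because $\bar\tau-\rho u=\sqrt{\tilde v}\,\varphi(\sqrt\lambda u)/\Phi(\sqrt\lambda u)$.

**Lemma 1.** *For $\kappa\ge1$, the functional $\kappa g-d$ has a unique maximiser $f_\kappa$ among update maps, and $f_\kappa$ satisfies (14). If $H(\rho,\kappa)$ denotes the maximum, every randomised update with finite cost obeys $(\kappa-1)g-c\le H(\rho,\kappa)$.*

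*Proof.* Consider the equation

$$r''+\big(\ell'(r-\kappa)\big)'+\frac{1+\kappa\lambda}r-\frac\kappa{\tilde v}=0.$$

At $r\equiv1$, its left side is $(\kappa-1)(-\ell''-1)\ge0$. At $r\equiv\kappa$, it is $1/\kappa+\lambda-\kappa(1+\lambda)\le0$. The equation is linear in $r'$, so the method of lower and upper solutions gives a solution with $1\le r\le\kappa$ on every bounded interval. Interior estimates and the Arzelà–Ascoli theorem give such a solution on $\mathbb R$.

Define $f$ by $(1+\kappa\lambda)f=\kappa u/\tilde v-r'-\ell'(r-\kappa)$. Then $f'=1/r$, and (14) holds.

Let $u'$ have finite cost, which implies $\mathbb Eu'^2<\infty$, and put $y=f^{-1}(u')$. The relative entropy of $(\tau,u')$ with respect to $(\tau,f(u))$ is non-negative. Writing it out gives $c-(\kappa-1)g\ge\mathbb E\,\psi(\tau,y)$, with equality for $u'=f(u)$, where

$$\psi(\tau,y)=\frac{(f(y)-\rho\tau)^2-(y-\rho\tau)^2+(\kappa-1)\big[(\tau-\rho f(y))^2-\tilde v\big]}{2\tilde v}-\ln f'(y).$$

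By (14),

$$\partial_y\psi=\frac{\rho\,(\kappa-r(y))}{\tilde v\,r(y)}\,\big(\bar\tau(y)-\tau\big).$$

Since $r\le\kappa$ and $\bar\tau$ increases, $\mathbb E[\psi(\tau,y)|u]$ is smallest at $y=u$. This proves optimality. Uniqueness holds because $\kappa g-d$ is strongly concave in $f$ with respect to the $L^2$ norm under the law of $u$. ∎

**Regularity.** Since $H\ge0$, the maximiser has $0\le g\le1/2$ and $\mathbb Ef_\kappa^2\le1+\kappa$. Together with the bounds on $f_\kappa'$, this bounds $f_\kappa(0)$. Locally, $H$ is therefore the supremum of an equicontinuous family, and so it is continuous.

It is also convex in $\kappa$, with subgradient $g(f_\kappa)$. Strong concavity gives $\mathbb E(f_\kappa-f_{\kappa'})^2\le|\kappa-\kappa'|/2$. Hence $\partial_\kappa H=g(f_\kappa)$, and by convexity this derivative is jointly continuous for $\kappa>1$.

At $\kappa=1$ the maximiser is the identity, and $H=g=0$. The shift $f=u+b$ has

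$$g=\rho b\sqrt{2/\pi}-\frac{\rho^2b^2}{2\tilde v},\qquad c=\frac{b^2}{2\tilde v},\tag{A2}$$

so $H>0$ for $\kappa>1$. It follows that $\kappa_\mu$ is the unique root of $H(\rho,\kappa)=\mu$. It is continuous in $(\rho,\mu)$ and concave in $\mu$, with $\partial_\mu\kappa_\mu=1/g(f_{\kappa_\mu})$. As $\mu\to0$, we have $\kappa_\mu\to1$ and $\partial_\mu\kappa_\mu\to\infty$. By Lemma 1, every randomised update obeys

$$(\kappa_\mu-1)\,g\le c+\mu.\tag{A3}$$

**Large prices.** We claim that

$$\Omega(\mu)=\mu\alpha_c+\tfrac12\ln\mu+O(1)\qquad(\mu\to\infty).\tag{A4}$$

On $[0,\rho_\epsilon]$, the function $g_{\max}$ is positive and $\pi g_{\max}=1+O(\rho^2)$.

For the lower bound, write $\mathbb E(f-u)=\theta\,\mathbb E(f_0-u)=\theta\sqrt{2/\pi}\,\tilde v/\rho$. Given $\tau$, the stability $u$ is Gaussian with variance $\tilde v$. The shift of its mean therefore forces $c\ge\theta^2\tilde v/(\pi\rho^2)$. Equation (A1) and Jensen's inequality give $g_{\max}-g\ge(1-\theta)^2\tilde v/\pi$. Hence

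$$\kappa_\mu-1-\frac\mu{g_{\max}}\ge\frac{\tilde v}{\pi g_{\max}}\min_\theta\Big[\frac{\theta^2}{\rho^2}+\frac{\mu(1-\theta)^2}{g_{\max}}\Big]=\frac{\tilde v}{\pi g_{\max}\,(\rho^2+g_{\max}/\mu)}.$$

Integrating the right side against $d\iota=\rho\,d\rho/\tilde v$ gives $\frac12\ln\mu+O(1)$.

For the upper bound at $\rho\ge\mu^{-1/2}$, apply (A3) to $u'=f_0(u)$. A direct calculation gives $d(f_0)=\tilde vg_{\max}/\rho^2-\mathbb E\ln f_0'$. Here $f_0'$ is the variance of a standard normal conditioned to exceed $-\sqrt\lambda u$, which is at least a constant times $1/(1+\lambda u^2)$. Thus $\kappa_\mu\le\mu/g_{\max}+\tilde v/\rho^2+O(1)$.

For $\rho<\mu^{-1/2}$, the shift $b=\sqrt\mu/2$ in (A2) gives $\kappa_\mu=O(\sqrt\mu/\rho)$, which contributes $O(1)$ to $\Omega$. This proves (A4).

Consequently $\Omega$ is finite, concave and differentiable, with $\Omega(0^+)=\iota_\epsilon$. Its derivative

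$$\Omega'(\mu)=\int_0^{\iota_\epsilon}\frac{d\iota}{g(f_{\kappa_\mu})}\tag{A5}$$

decreases continuously from $\infty$ to $\alpha_c$. The right side of (12) is therefore finite exactly when $\alpha>\alpha_c$, and it satisfies (13).

## Appendix B: Attaining the minimal cost

**Dynamics.** Run (7) from $w_0\sim\mathcal N(0,I_N)$ with bounded deterministic $k_t$. Use finitely many update maps in succession, each with a bounded step $F(u)=f(u)-u$.

W.h.p., all components of $T$ and $w_0$ are at most $\ln N$ in modulus. By the Berry–Esseen theorem, flipping $\xi_i$ then changes the label with probability $O(\ln N/\sqrt N)$. If the label is unchanged, the flip changes $F$ by $O(|w_i|/\sqrt N)$. So $w_i$ has drift $O((|w_i|+\ln N)/N)$ and martingale increments $O(N^{-1/2})$. The inequalities of Azuma and Gronwall give $\max_{i,t}|w_{t,i}|=O(\ln N)$ w.h.p.

The central limit theorem thus applies to the fields of teacher and student, uniformly in $t$. The usual martingale argument [21] shows that $\mathcal R=T\cdot w/N$ and $\mathcal Q=|w|^2/N$ converge to the solution of

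$$\dot{\mathcal R}=\mathbb E[\tau F]-k\mathcal R,\qquad \dot{\mathcal Q}=\mathbb E[f^2-u^2]-2k\mathcal Q.$$

The dot is the derivative with respect to $t/N$. The averages are over Gaussian fields with these moments, and they are locally Lipschitz for $\mathcal Q>\mathcal R^2$. The convergence also holds in mean, since second moments stay bounded.

Choose $k=\frac12\mathbb E[f^2-u^2]$ along the limiting trajectory. Then $\mathcal Q=1$, $\mathcal R=\rho$ and $\dot\iota=g(f)$.

**Cost.** Given $X_t$, the update (7) is a diffeomorphism with Jacobian $e^{-k_t}f'(u_t)$. Hence

$$\Sigma=S(w_P)-S(w_0)+\sum_t\mathbb E\big[k_t-\ln f'(u_t)\big].$$

Gaussians maximise entropy at a given second moment, so $S(w_P)-S(w_0)\le\frac N2\ln\mathbb E\mathcal Q=o(N)$. Thus $\Sigma/N$ is asymptotically at most the time integral of $d(f)$.

Let $\alpha>\alpha_c$ and $\Omega'(\mu)=\alpha$. Use $f=u+1$ until the overlap reaches a small value $\rho_0$. This takes time and cost $O(\rho_0)$.

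On $[\rho_0,\rho_\epsilon]$, the optimal values of $g$ and $d$ are continuous, and $g>0$. Replacing $f'$ by $1$ outside a large interval makes the step bounded and changes $g$ and $d$ arbitrarily little. By compactness, finitely many such maps approximate the optimal values uniformly.

Up to arbitrarily small errors, the total time is then $\alpha$ by (A5), and the total cost is

$$\int_0^{\iota_\epsilon}\frac{d(f_{\kappa_\mu})}{g(f_{\kappa_\mu})}\,d\iota=\Omega(\mu)-\mu\alpha.$$

A diagonal choice gives an $(\alpha,\epsilon)$-sequence with $\limsup\Sigma/N\le\Omega(\mu)-\mu\alpha$.

**Physical realisation.** At fixed $N$, take a finite partition of $\mathbb R^N$ on whose cells all predictions $\operatorname{sgn}(w\cdot\xi)$ are constant. Keep only the cell of $w_t$. Start the next step from a random point of that cell, drawn uniformly if the cell is bounded.

Let the cells shrink on larger and larger balls. For each of the finitely many data sequences, the density of $w_t$ converges in $L^1$ to the original one. So do the joint laws with the samples, and hence $\Sigma$ and the law of the error converge.

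A finite kernel can be implemented with equality in (3) by a standard construction [4,22]. With $M_{t-1}$ frozen, drive a blank register quasi-statically to the law $K_t(\cdot|M_{t-1},X_t)$, and freeze it as $M_t$. Then release the old register in the potential $-\ln p(M_{t-1}|M_t,X_t)$ and drive it quasi-statically to the blank state. The heat is

$$S(M_{t-1}|M_t,X_t)-S(M_t|M_{t-1},X_t),$$

which equals the right side of (3). This proves the upper bound in (12).

## Appendix C: Projections of the posterior

We use the following standard facts.

**(F1)** Relative entropy is jointly lower semicontinuous under weak convergence. If $D(\mathbb Q_N\|\mathbb Q_N')$ is bounded, an event of vanishing $\mathbb Q_N'$-probability has vanishing $\mathbb Q_N$-probability.

**(F2)** Let $Y_\gamma=\sqrt\gamma\,T+Z$, with $Z\sim\mathcal N(0,I_N)$ independent of $(T,M)$, and let $C=\operatorname{Cov}(T|M,Y_\gamma)$. Then [23]

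$$\partial_\gamma I(T:M,Y_\gamma)=\tfrac12\mathbb E\operatorname{tr}C,\qquad \partial_\gamma\mathbb E\operatorname{tr}C=-\mathbb E\operatorname{tr}C^2.$$

**(F3)** A law on $\{\pm1\}^N$ with relative entropy $c$ from the uniform law can be coupled to it with mean Hamming distance at most $\sqrt{Nc/2}$ (Marton). If a set contains half of the cube, at most a fraction $2e^{-j^2/N}$ of the cube lies at distance more than $j$ from it [24].

**(F4)** The ellipsoid $\{C^{1/2}b:|b|\le r\}$ has a $\delta$-net of size $\exp O(r^2\operatorname{tr}C/\delta^2)$. This is Sudakov's inequality [24].

In this appendix and the next, $T$ may have any law whose density with respect to $\mathcal N(0,I_N)$ is bounded uniformly in $N$. For an observation $O$, define

$$m=\mathbb E[T|O],\qquad C=\operatorname{Cov}(T|O),\qquad v=\frac{\operatorname{tr}C}N,\qquad h=\frac{m\cdot\xi}{\sqrt N}.$$

Let $\nu$ be the image of the posterior law of $T$ given $O$ under the map $T\mapsto T\cdot\xi/\sqrt N$. Fix a sequence $L\to\infty$ with $L^4=o(N)$.

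**Lemma 2.** *Suppose $\mathbb E\operatorname{tr}C^2=o(NL)$. Then the following hold in probability.*

*(a) $|T-m|^2/N-v\to0$ and $|m|^2/N+v\to1$.*

*(b) If $\xi$ is uniform and independent of $O$, then $\nu-\mathcal N(h,v)\to0$ weakly.*

*(c) If $\mathbb E\,D(\text{law of }\xi\text{ given }O\,\|\,\text{uniform})=o(N/L^4)$, then $\nu-\omega*\mathcal N(0,v)\to0$ vaguely for some random probability measure $\omega$.*

Part (b) is a version of the classical theorem on random projections [25]. Part (c) allows the observation to carry a great deal of information about the direction.

*Proof.* Write $\varepsilon=T-m$, and let $\langle\cdot\rangle$ be the posterior average.

(a) We have $|T|^2/N\to1$ in $L^1$. Also $\langle(m\cdot\varepsilon)^2\rangle\le\|C\|\,|m|^2=o(N^2)$ in probability. Both claims follow.

(b) For any vector $y$,

$$\mathbb E_\xi\, e^{iq\xi\cdot y/\sqrt N}=e^{-q^2|y|^2/2N}+O\Big(q^4\sum_iy_i^4/N^2\Big).$$

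Two independent posterior draws satisfy $\mathbb E(\varepsilon_1\cdot\varepsilon_2)^2=\mathbb E\operatorname{tr}C^2=o(N^2)$. The components of $\varepsilon$ have bounded fourth moments. Expanding the square in two draws and using (a) gives, for each $q$,

$$\sup_{|a|\le1}\mathbb E_\xi\Big|\Big\langle a(\varepsilon)\big(e^{iq\xi\cdot\varepsilon/\sqrt N}-e^{-q^2v/2}\big)\Big\rangle\Big|^2\to0\tag{C1}$$

in probability. Taking $a=1$ proves (b).

(c) Given $O$, couple $\xi$ to a uniform $\xi^\circ$ as in (F3). Let $\omega$ be the posterior law of $h+(\xi-\xi^\circ)\cdot\varepsilon/\sqrt N$. For fixed $q$, the vector $b=q(\xi-\xi^\circ)/\sqrt N$ satisfies $|b|\le r$ w.h.p., for some deterministic $r=o(1/L)$.

Let $\Pi$ project onto the eigenvectors of $C$ with eigenvalue at most $L$. The remaining eigenvalues sum to at most $\operatorname{tr}C^2/L=o(N)$. So $\xi^\circ\cdot\varepsilon$ may be replaced by $\xi^\circ\cdot\Pi\varepsilon$, with an error that vanishes uniformly in $b$. The characteristic functions of $\nu$ and $\omega*\mathcal N(0,v)$ then differ in modulus by $|\Psi_b(\xi^\circ)|+o(1)$, where

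$$\Psi_b(\xi^\circ)=\Big\langle e^{ib\cdot\varepsilon}\big(e^{iq\xi^\circ\cdot\Pi\varepsilon/\sqrt N}-e^{-q^2v/2}\big)\Big\rangle.$$

Fix $\delta>0$. By (C1), w.h.p. over $O$, each $b$ has $|\Psi_b|\le\delta$ on half of the cube. The function $\Psi_b$ is $|q|\sqrt{L/N}$-Lipschitz in $\xi^\circ$. By (F3), $|\Psi_b|>2\delta$ therefore has probability at most $2e^{-c_0N/L^2}$, with $c_0=c_0(q,\delta)>0$.

Finally, $|\Psi_b-\Psi_{b'}|\le2|C^{1/2}(b-b')|$, and the net in (F4) has size $e^{o(N/L^2)}$. A union bound gives $\sup_{|b|\le r}|\Psi_b|\le4\delta$ w.h.p. Testing against functions with integrable Fourier transform proves (c). ∎

**Lemma 3.** *If a predictor based on $M$ has error at most $\epsilon+o(1)$ w.h.p., then $I(T:M)\ge N\iota_\epsilon-o(N)$.*

*Proof.* By (F2), there is a $\gamma\le L^{-1/2}$ for which $O=(M,Y_\gamma)$ satisfies the hypothesis of Lemma 2. For a fresh input, the teacher's field given $(O,\xi)$ is asymptotically $\mathcal N(h,v)$. Given $O$, the field $h$ is asymptotically $\mathcal N(0,1-v)$.

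The error of any predictor, averaged over the posterior, is thus at least $\arcsin(\sqrt v)/\pi-o(1)$. Hence $\mathbb Ev\le\sin^2\pi\epsilon+o(1)$. Using (F2) and the maximum entropy bound,

$$I(T:M)\ge I(T:O)-o(N)\ge S(T)-\tfrac N2\ln(2\pi e\,\mathbb Ev)-o(N).$$

Since $S(T)=\frac N2\ln2\pi e+o(N)$, the claim follows. ∎

## Appendix D: What one sample can teach

Consider a sequence of laws $\mathbb Q$ of $(T,M,X,M')$, where $M$ and $M'$ are the states before and after a sample. Let $Y=Y_\gamma$ have independent noise $Z$, with $\gamma$ converging to a finite limit. Unprimed quantities refer to the observation $(M,Y)$, and primed ones to $(M',Y)$.

Let $\mathbb P(X|T)$ be the law of a fresh sample and $K$ the learner's kernel. Define

$$\begin{aligned}\eta&=\mathbb E\,D\big(\mathbb Q(X,M'|T,M)\,\|\,\mathbb P(X|T)K(M'|M,X)\big),\\ c&=\mathbb E\,D\big(\mathbb Q(X|T,M')\,\|\,\mathbb P(X|T)\big),\\ \Delta&=I(T:M',Y)-I(T:M,Y),\end{aligned}\tag{D1}$$

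where both informations are finite. For the actual learning process, $\eta=0$ and $c=c_t$. We allow $\eta>0$ because Appendix E conditions the process on an event.

**Lemma 4.** *Suppose that $\eta\to0$, that $c=o(N/L^4)$, and that both observations satisfy the hypothesis of Lemma 2. Suppose also that $\Delta$ is bounded below and that $v\ge v_0>0$ w.h.p.*

*Then, along a subsequence, $v$ and $v'$ converge in law to the same variable $v\in[v_0,1/(1+\gamma)]$. With $\lambda=1/v-1-\gamma$, there is a function $g$ of $v$ such that*

$$0\le g\le g_{\max}(\lambda),\qquad \limsup\Delta\le\mathbb E\big[v(1+\lambda)\,g\big].\tag{D2}$$

*If $c$ is bounded, $g$ can be chosen to vanish at $\lambda=0$ and to satisfy*

$$\mathbb E\big[(\kappa_\mu(\lambda)-1)\,g\,;\ \lambda>0\big]\le\mu+\liminf c.\tag{D3}$$

*Proof.* **Step 1: gain and loss.** By the chain rule, $\Delta=\Delta_+-\Delta_-$, where

$$\Delta_+=I(T:X,M'|M,Y),\qquad \Delta_-=I(T:M,X|M',Y).$$

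Replacing the reference law $\mathbb Q(X,M'|M,Y)$ in $\Delta_+$ by $2^{-N}\mathbb Q(\sigma|\xi,M,Y)K(M'|M,X)$ can only increase it. Thus

$$\Delta_+\le\eta+S(\sigma|\xi,M,Y)\le\eta+\ln2.\tag{D4}$$

This inequality needs none of the hypotheses. Under the hypotheses, it shows that both $\Delta_\pm$ are bounded.

Let $U=(M,X,M',Y)$. Then $\Delta_-$ is the relative entropy of $(U,T)$ with respect to $(U,T')$, where $T'$ is a fresh draw from the primed posterior. Since $\|C'\|=o(N)$, we have $(T'-m')\cdot(m-m')/N\to0$ in probability. By (F1), the same holds with $T$ in place of $T'$.

The same argument with $\Delta_+$ gives $(T-m)\cdot(m-m')/N\to0$. Subtracting, we find $|m-m'|^2/N\to0$. Lemma 2(a) then gives $v-v'\to0$.

**Step 2: the limiting fields.** Put $x=T\cdot\xi/\sqrt N$, $z=Z\cdot\xi/\sqrt N$ and $y=\sqrt\gamma\,x+z$. Regard $\nu'$ as a probability measure on the compact space $[-\infty,\infty]$. Pass to a subsequence on which $(x,z,\sigma,h,v,\nu')$ converges in law.

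By Pinsker's inequality, $\mathbb Q$ is within $o(1)$ in total variation of the law in which $X$ is fresh and $M'$ is drawn from $K$. Under that law, $x$ has the law $\nu$ given $(M,Y,\xi)$. Given $U$, it has the law $\nu$ conditioned on the sign $\sigma$. Lemma 2(b) and the central limit theorem give three properties of the limit:

1. Given $(h,v,y)$, the field $x$ is $\mathcal N(h,v)$.
2. Given $(h,v,y,\sigma,\nu')$, it has the law $\nu_\sigma$, defined as $\mathcal N(h,v)$ conditioned on the sign $\sigma$.
3. The variables $x,z,v$ are independent, and $x,z$ are standard normal.

Properties 1 and 3 imply $v\le\operatorname{Var}(x|y)=1/(1+\gamma)$.

The conditional entropy in (D4) converges to $\mathbb E\,D(\nu_\sigma\|\mathcal N(h,v))$. Data processing and (F1) give $\liminf\Delta_-\ge\mathbb E\,D(\nu_\sigma\|\nu')$. Therefore

$$\limsup\Delta\le\mathbb E\big[D(\nu_\sigma\|\mathcal N(h,v))-D(\nu_\sigma\|\nu')\big].\tag{D5}$$

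Lemma 2(c) applies to $(M',Y)$ by convexity of relative entropy. So the limit $\nu'$, restricted to $\mathbb R$, is a mixture of translates of $\mathcal N(0,v)$ with total mass at most one. It is non-zero because $\Delta_-$ is bounded. Its density with respect to $\mathcal N(h,v)$ is a Laplace transform. We can therefore write this density as a constant times $e^{\chi}$, with $\chi$ convex, $\chi(0)=0$, and at most quadratic growth.

**Step 3: removing the measurement.** Replace $Z$ by $Z+(z_2-z)\xi/\sqrt N$, where $z_2$ is a fresh standard normal. This produces a second copy of all variables, with the same law and the same $(x,\sigma)$. The original $z$ is independent of this copy.

By Bayes' formula, the replacement multiplies both $\nu$ and $\nu'$ by $e^{\sqrt\gamma(z_2-z)x}$, up to normalisation. This relation passes to a joint limit, as one sees by testing it on compactly supported functions. In the limit, the replacement thus leaves $v$ and $\chi$ unchanged and shifts $h$ by $\sqrt\gamma\,v(z_2-z)$.

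Define the cavity mean and variance, in the sense of Ref. [26], by

$$\tilde h=\frac{h-\sqrt\gamma\,vy}{1-\gamma v},\qquad \tilde v=\frac v{1-\gamma v}=\frac1{1+\lambda}.$$

These too are unchanged. Hence $z$ is independent of $(x,\sigma,v,\tilde h,\chi)$. We also record the identity

$$x-h=\frac v{\tilde v}(x-\tilde h)-\sqrt\gamma\,vz.\tag{D6}$$

Since $y$ is now an independent Gaussian measurement of $x$, we can divide its likelihood out of properties 1 and 2. Given $(\tilde h,v)$, the field $x$ is $\mathcal N(\tilde h,\tilde v)$. Given $(\tilde h,v,\sigma,\chi)$, it has this law conditioned on the sign $\sigma$.

Property 3 then forces $\tilde h\sim\mathcal N(0,\rho^2)$ given $v$, where $\rho^2=1-\tilde v$. For $\rho>0$, the pair $(\tau,u)=(\sigma x,\sigma\tilde h/\rho)$ has exactly the law (8), given $v$.

**Step 4: bounded cost.** Let $\mathbb Q'$ be the law of $(T,M',X,Z)$ in which $X$ is drawn afresh given $T$. The relative entropy of $\mathbb Q$ from $\mathbb Q'$ on these variables is $c$. If $c$ is bounded, (F1) transfers Lemma 2(b) and the tightness of $h'$ from $\mathbb Q'$ to $\mathbb Q$. In the limit, $\nu'=\mathcal N(h',v)$ and $\chi(x)=(h'-h)x/v$.

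The primed cavity mean is $\tilde h'=\tilde h+(h'-h)/(1-\gamma v)$, which is a function of $(\tilde h,v,\chi)$. By Step 3, $u'=\sigma\tilde h'/\rho$ is therefore a randomised update, given $v$ with $\rho>0$. Denote its gain and cost by $g(v)$ and $c(v)$.

Under $\mathbb Q'$ the sample is fresh for $M'$, so the analysis of the unprimed fields in Steps 2 and 3 applies to the primed ones. The law of $v'$ is the same under $\mathbb Q$ and $\mathbb Q'$. Hence the limit law of $(x,\tilde h',v')$ under $\mathbb Q'$ equals that of $(x,\tilde h,v)$ under $\mathbb Q$. Data processing and (F1) now give

$$\liminf c\ge\mathbb E[c(v);\ \rho>0].$$

They also force $\tilde h'=\tilde h=0$ where $\rho=0$, and there we set $g(v)=0$.

By (D6) and its primed version, the right side of (D5) equals

$$\mathbb E\,\frac{(x-h)^2-(x-h')^2}{2v}=\mathbb E\Big[\frac v{\tilde v}\,g(v)\Big].$$

Take $g=\max(g(v),0)$. Then (A1) and (A3) give (D2) and (D3).

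**Step 5: unbounded cost.** It remains to prove (D2) with $g=g_{\max}$ in general. Normalising $\nu'$ on $\mathbb R$ can only increase the right side of (D5), so

$$\limsup\Delta\le\mathbb E\Big[\chi(x)-\ln\int e^\chi\,d\mathcal N(h,v)\Big].$$

Condition on $(\tilde h,v,\sigma,\chi)$, and let $b$ be the conditional mean of $x-h$. Put $x^*=h+\sqrt v\,G$, with $G$ independent of everything else. The Gibbs variational principle, with trial law $\mathcal N(h+b,v)$, gives

$$\limsup\Delta\le\mathbb E\big[\chi(x)-\chi(x^*+b)\big]+\mathbb E\frac{b^2}{2v}.\tag{D7}$$

By (D6) and (A1), the last term is $\mathbb E[(v/\tilde v)g_{\max}]$. We show that the first term is non-positive. The argument is a one-dimensional instance of the contraction property of the heat flow [27].

By (D6),

$$x^*-\tilde h=\gamma v(x-\tilde h)+\sqrt{\tilde v(1-\gamma^2v^2)}\,G',$$

with $G'$ independent of $x$. This step is reversible with respect to $\mathcal N(\tilde h,\tilde v)$. Standardise that Gaussian, and reflect if $\sigma=-1$. Then $x$ has density $\varphi\,1_{(x_0,\infty)}/\mathcal Z$, and $x^*$ has density $\varphi a/\mathcal Z$ with $a$ non-decreasing and $0<a\le1$.

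The tail integral $B(r)=\int_r^\infty\varphi a$ lies between $a(r)\Phi(-r)$ and $\Phi(-r)$. The function $J=\varphi\circ\Phi^{-1}$ is concave and vanishes at zero, so $J(B(r))\ge a(r)\varphi(r)$. The increasing map $r\mapsto-\Phi^{-1}(B(r))$, which carries the law of $x^*$ to that of $x$, therefore has slope at most one.

Under this coupling, $x^*+b-x$ is a non-decreasing function of $x$ with mean zero. Since $\chi'$ is also non-decreasing,

$$\mathbb E\big[\chi(x^*+b)-\chi(x)\big]\ge\mathbb E\big[\chi'(x)(x^*+b-x)\big]\ge0.\qquad∎$$

## Appendix E: Derivation of the lower bounds

Both lower bounds follow from one statement. Its proof follows the information along a path in the plane of time and side information, in the spirit of the Hamilton–Jacobi approach to inference [28].

**Proposition 5.** *Take an $(\alpha,\epsilon)$-sequence with $\Sigma=o(N^2)$, a price $\mu>0$, and $\zeta\in\{0,1\}$. Let $p$ be a Lipschitz function on $\mathbb R$ that lies between two positive constants. Suppose that on $(0,\lambda_\epsilon+1]$,*

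$$2(1+\lambda)\,p(\lambda)\le\begin{cases}\kappa_\mu(\lambda)-1&\text{if }\zeta=1,\\ \mu/g_{\max}(\lambda)&\text{if }\zeta=0.\end{cases}\tag{E1}$$

*Then*

$$\int_0^{\lambda_\epsilon}p\,d\lambda\le\mu\alpha+\liminf\frac\zeta N\sum_tc_t.\tag{E2}$$

*Proof.* By adding idle steps, we may assume $P/N\to\alpha$. Divide the training into $n$ blocks at the times $t_k=\lfloor kP/n\rfloor$, and put $\delta=\alpha/n$. Define a decreasing schedule by

$$1+\gamma_t^\circ=e^{\Gamma(P-t)/N},\qquad \Gamma=(2+\lambda_\epsilon)\Big[1+(2+\lambda_\epsilon)\frac{\operatorname{Lip}p}{\inf p}\Big].$$

We let $N\to\infty$ at fixed small $\delta$. The constants in $O(\delta)$ do not depend on $\delta$ or $N$.

**Step 1: fixing the macroscopic history.** The information held by a general learner need not be self-averaging. We remove its fluctuations by conditioning, as in change-of-measure proofs of strong converses [29].

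Let $\mathbb P$ be the law of the learning process. Let $i_k$ be the information density under $\mathbb P$ between $T$ and $(M_{t_k},Y_{\bar\gamma_k})$, where $\bar\gamma_k=\gamma^\circ_{t_k}+\delta$. That is, $i_k$ is the log-density of their joint law with respect to the product of the marginals. Let $j_k(T,M_{t_k})$ be its average over $Z$.

The gradient of $i_k$ in $Z$ is $\sqrt{\bar\gamma_k}\,(T-m)$. The Gaussian Poincaré inequality therefore gives $\mathbb E(i_k-j_k)^2=O(N)$. Each label carries at most one bit, so $\mathbb E|j_k|=O(N)$. The integer vector

$$A=\big(\lfloor j_k/(\delta N)\rfloor\big)_{k\le n}$$

thus has entropy $S(A)$ bounded in $N$.

Given $T$, the pairs $(X_t,M_t)$ form a Markov chain in which past and future are linked only through $M_t$. Applying the chain rule forwards and backwards in time gives

$$\sum_tI(A:X_t,M_t|T,M_{t-1})\le S(A),\qquad \sum_tI(A:X_t|T,M_t)\le S(A).$$

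Let $\eta_t^a$ and $c_t^a$ be the quantities (D1) for step $t$ under $\mathbb P(\cdot|A=a)$. Their averages over $a$ are $I(A:X_t,M_t|T,M_{t-1})$ and $c_t+I(A:X_t|T,M_t)$, respectively.

The values of $A$ with probability below $e^{-S(A)/\delta}$ have total mass at most $\delta$. We can therefore choose a value $a$, with probability bounded away from zero, such that

$$\sum_t\eta_t^a=O(1),\qquad \sum_tc_t^a\le\frac{\sum_tc_t+S(A)}{1-\delta}.\tag{E3}$$

From now on we work under $\mathbb Q=\mathbb P(\cdot|A=a)$. The noise $Z$ is still independent, the law of $T$ has a bounded density, and the error guarantee still holds.

**Step 2: regular steps.** By (5) and (E3), we can let $L\to\infty$ so slowly that $L^4=o(N)$ and $\sum_tc_t^a=o(N^2/L^4)$. Put $\gamma_t=\gamma_t^\circ+\theta$. In step $t$, we use Appendix D with $M=M_{t-1}$, $M'=M_t$ and $\gamma=\gamma_{t-1}$.

Averaging (F2) over $\theta\in[0,L^{-1/2}]$ gives a value of $\theta$ for which

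$$\sum_t\mathbb E\big[\operatorname{tr}C^2+\operatorname{tr}C'^2\big]=O(N^2L^{1/2}).$$

Thus the hypotheses of Lemma 4 on $\eta$, $c$, $C$ and $C'$ hold uniformly outside a set of $o(N)$ steps. We call the other steps regular.

Define

$$F_k=\frac1NI(T:M_{t_k},Y_{\gamma_{t_k}}),\qquad W_k=e^{2F_k},\qquad \Lambda_k=W_k-1-\gamma_{t_k}.$$

The number $\Lambda_k$ is the signal-to-noise ratio that a Gaussian student would need in order to hold the same information. Initially, $I(T:M_0)=O(1)$, and the capacity of the Gaussian channel gives $\Lambda_0\le o(1)$. At the end, Lemma 3 gives $\Lambda_n\ge\lambda_\epsilon-o(1)$.

**Step 3: the posterior cannot be too narrow.** Consider a block with $\Lambda_k\le\lambda_\epsilon$. We claim that, uniformly over its regular steps,

$$v\ge e^{-10\delta}/W_k\qquad\text{w.h.p.}\tag{E4}$$

Since $d\mathbb Q/d\mathbb P$ is bounded, the information $I(T:M_{t_k},Y_{\bar\gamma_k})$ under $\mathbb Q$ equals $\mathbb E_{\mathbb Q}\,j_k+O(1)$. By (F2), it exceeds $NF_k$ by at most $\delta N$. Under $\mathbb Q$, the variable $j_k$ lies in an interval of length $\delta N$. Hence $i_k\le N(F_k+3\delta)$ w.h.p.

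Generate $Y_{\gamma_{t-1}}$ from $Y_{\bar\gamma_k}$ by rescaling and adding independent noise. Regard the $\mathbb Q$-posterior mean $m$ as a fixed function of $(M_{t-1},Y_{\gamma_{t-1}})$. With $r=e^{-9\delta}/W_k$, consider the event

$$|T-m|^2\le rN,\qquad |T|^2\ge(1-\delta)N,\qquad i_k\le N(F_k+3\delta).$$

We bound its $\mathbb P$-probability by two changes of measure. Replacing the labels in the block by fair coins costs a factor $2^{\delta N+o(N)}$. Making $(M_{t_k},Y_{\bar\gamma_k})$ independent of $T$ costs a factor $e^{N(F_k+3\delta)}$ on this event.

After both changes, $m$ is independent of $T$. The volume of a ball and the bound on the Gaussian density then give a probability of at most $(re^\delta)^{N/2}$. The product of the three factors is $e^{-N\delta(1-\ln2)+o(N)}$.

The event is therefore negligible under $\mathbb Q$ too. Its last two conditions hold w.h.p., so $|T-m|^2>rN$ w.h.p. Lemma 2(a) gives (E4).

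**Step 4: one step along the schedule.** Put $\Gamma_t=N(\gamma_{t-1}-\gamma_t)=\Gamma(1+\gamma_{t-1})+o(1)$. By (F2),

$$\Delta_t^{\rm tot}\equiv I(T:M_t,Y_{\gamma_t})-I(T:M_{t-1},Y_{\gamma_{t-1}})\le\Delta-\tfrac12\Gamma_t\,\mathbb Ev'.$$

We claim that, uniformly over the regular steps of a block with $\Lambda_k\le\lambda_\epsilon$,

$$p(\Lambda_k)\big[2W_k\Delta_t^{\rm tot}+\Gamma_t\big]\le\mu+\zeta c_t^a+O(\delta)+o(1).\tag{E5}$$

Suppose that (E5) fails by a fixed margin along some sequence of steps. Its left side is bounded above by (D4). Along this sequence, $\Delta$ is therefore bounded below, and $c_t^a$ is bounded if $\zeta=1$.

Pass to a subsequence on which Lemma 4 holds and $\gamma_{t-1},W_k,\Lambda_k$ converge to $\gamma,W,\Lambda$. Put $R=2(1+\lambda)g$, so that $0\le R\le1+\lambda$. By (D2), the left side of (E5) is asymptotically at most

$$p(\Lambda)\,\mathbb E\Big[R-(Wv-1)\big(\Gamma(1+\gamma)-R\big)\Big].\tag{E6}$$

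We have $W=1+\gamma+\Lambda+O(\delta)$ and $1/v=1+\gamma+\lambda$. So (E4) gives $\lambda\le\Lambda+O(\delta)\le\lambda_\epsilon+1$, and hence

$$Wv-1=v|\Lambda-\lambda|+O(\delta).$$

Moreover, $v(1+\gamma)\ge1/(2+\lambda_\epsilon)$, $vR\le1$ and $R\le2+\lambda_\epsilon$. Our choice of $\Gamma$ therefore ensures

$$p(\Lambda)\,v\,\big(\Gamma(1+\gamma)-R\big)\ge R\operatorname{Lip}p.$$

It follows that (E6) is at most $\mathbb E[p(\lambda)R]+O(\delta)$. By (E1), (D2) and (D3), this is at most $\mu+\liminf\zeta c_t^a+O(\delta)$. This contradiction proves (E5).

**Step 5: summation.** By (D4) and (E3), the irregular steps add at most $o(N)$ to the sum of the left sides of (E5). Let $\mathcal C_k$ be the sum of $c_t^a/N$ over block $k$. Summing (E5) over the block gives

$$p(\Lambda_k)\big[2W_k(F_{k+1}-F_k)+\gamma_{t_k}-\gamma_{t_{k+1}}\big]\le\mu\delta+\zeta\mathcal C_k+O(\delta^2)+o(1).$$

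Put $V(\Lambda)=\int_0^\Lambda p$. We deduce that

$$V(\Lambda_{k+1})-V(\Lambda_k)\le\mu\delta+\zeta\mathcal C_k+O(\delta^2)+o(1).\tag{E7}$$

If $\Lambda_{k+1}\le\Lambda_k$, this is trivial. Otherwise $F_{k+1}-F_k\ge-O(\delta)$, while (D4) gives $F_{k+1}-F_k\le\delta\ln2+o(1)$. A first-order Taylor expansion then yields (E7).

Sum (E7) up to the first index with $\Lambda_k>\lambda_\epsilon$, or up to $n$ if there is none. With (E3), we obtain

$$V(\lambda_\epsilon)\le\mu\alpha+\frac\zeta{(1-\delta)N}\sum_tc_t+O(\delta)+o(1).$$

Letting $N\to\infty$ and then $\delta\to0$ proves (E2). ∎

**Proof of the lower bound in Theorem 1.** We may assume that $\liminf\Sigma/N$ is finite and pass to a subsequence that attains it. The function $(\kappa_\mu-1)/[2(1+\lambda)]$ is continuous on $(0,\lambda_\epsilon+1]$. It is bounded away from zero there, since $\kappa_\mu-1\ge2\mu$. It is thus an increasing limit of functions $p$ admissible for $\zeta=1$.

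Since $d\iota=d\lambda/[2(1+\lambda)]$, Proposition 5 gives

$$\liminf\frac1N\sum_tc_t\ge\Omega(\mu)-\iota_\epsilon-\mu\alpha.$$

Lemma 3 gives $I(T:M_P)\ge N\iota_\epsilon-o(N)$. By (4) and (5), $s\ge\Omega(\mu)-\mu\alpha$ for every $\mu>0$. Together with Appendices A and B, this proves Theorem 1. ∎

**Proof of Theorem 2.** If no constant $b$ existed, a diagonal choice would give an $(\alpha,\epsilon)$-sequence with $\Sigma=o(N^2)$. Apply Proposition 5 with $\zeta=0$ and $\mu=1$. Take $p=1/[2(1+\lambda)g_{\max}]$ on $[0,\lambda_\epsilon+1]$, extended by constants. The result is $\alpha_c\le\alpha$, a contradiction. ∎
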